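\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hS}{\hat\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{The $L^\infty$ Learnability of Dot-Product Kernels\\ up to Absolute Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the unit ball of the reproducing kernel Hilbert space of a dot-product kernel $k$ on $\Sp$, $d\ge3$, can be learned in the $L^\infty$ norm from $n$ noisy samples. Let $\lambda_\ell$ be the eigenvalue of degree $\ell$, $N_\ell$ its multiplicity, $\sigma$ the noise level and $1-\delta$ the confidence level, and put
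\[
\Psi^2=\sum_{\ell\ge0}N_\ell\min\Big\{\lambda_\ell,\ \frac{\sigma^2}{n}\Big(d\log(\ell+1)+\log\frac1\delta\Big)\Big\}.
\]
For uniformly distributed inputs, the minimax error equals $\Psi$ up to absolute constants whenever $\Psi$ is below a fixed fraction of $\sigma$, and for every $n$ if $k(x,x)\le\sigma^2$. Kernel ridge regression attains it. No decay rate or monotonicity of the spectrum is assumed, and no logarithm or power of $d$ is lost. In this range the result closes the gap between the upper and lower bounds of Chen, Long and Wu. When the inputs may be chosen in advance, we determine the sample complexity at every noise level.
\end{abstract}

\section{Introduction}

A small mean squared error says little about the behaviour of a predictor at any particular input. When the input may be adversarial, or drawn from a new distribution, one needs a bound in the $L^\infty$ norm. For a reproducing kernel Hilbert space (RKHS), the cost of such a bound should be readable from the spectrum of the kernel.

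We study this question for dot-product kernels
\[
k(x,x')=\kappa(x^\top x'),\qquad x,x'\in\Sp ,
\]
a class that contains the Gaussian and Laplace kernels and the kernels of wide fully connected networks. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues and $\Lambda(m)=\sum_{j>m}\mu_j$. Chen, Long and Wu \cite{CLW23} bounded the $L^\infty$ error from above and below in terms of $\Lambda$. Their bounds separate polynomial from exponential sample complexity, but they differ by powers of both $n$ and $d$.

\medskip\noindent{\bf Our contribution.}
We show that the quantity $\Psi$ of the abstract is the correct order of the error.
\begin{itemize}
\item Kernel ridge regression (KRR) with one explicit ridge parameter has $L^\infty$ error $O(\Psi)$, provided that $\Psi\le c\sigma$ or $\kappa(1)\le\sigma^2$ (Theorem~\ref{thm:upper}). This holds for every continuous dot-product kernel and every input density bounded above and below. At lower noise levels the bound acquires one further term.
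\item No estimator has error smaller than a constant times $\Psi$, for any non-adaptive choice of inputs (Theorem~\ref{thm:lower}). The factor $d\log(\ell+1)$ in $\Psi$ is missed by the earlier two-point bounds. For example, harmonics of a fixed degree $\ell\ge1$ need of order $d^{\ell+1}$ samples, where those bounds give $d^\ell$.
\item For the best deterministic inputs, the error is $\Psi+\sqrt{\Lambda(n)}$ at every noise level, up to an absolute constant in the error and a factor $4$ in $n$ (Theorem~\ref{thm:design}).
\end{itemize}
None of the constants depends on $d$, $n$, $\sigma$, $\delta$ or the kernel.

\subsection{Related Work}

The closest work is \cite{CLW23} and the journal paper \cite{CLW25} by the same authors. For $\mu_j\sim j^{-1-\beta}$, the latter proves a lower bound of order $n^{-\beta/(2\beta+2)}$, gives upper bounds for KRR, and confirms this exponent for periodic kernels on the circle. In both papers the noisy lower bound compares two hypotheses, so it measures the difficulty of estimating $f$ at a single point.

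On a fixed domain, sup-norm rates for smoothness classes are classical, logarithm included \cite{Stone,Tsy98}. Sup-norm bounds for KRR and related algorithms appear in \cite{YBP,FS,TZ,CCL,HL}. These results assume a particular type of smoothness or spectral decay, and their constants depend on the kernel and the dimension. We claim no novelty for the exponent of $n$ in that setting. Vakili et al.\ \cite{Vakili} bound the pointwise error by the posterior variance and pass to the supremum under a discretization assumption, at the price of a factor of order $\sqrt{d\log n}$. In high dimension, sharp results are known for the $L^2$ error \cite{GMMM,Lu}. To our knowledge, no earlier result determines the noisy $L^\infty$ error uniformly over kernels and dimensions.

For noiseless data at deterministic points, the lower bound $\sqrt{\Lambda(n)}$ is due to Kuo, Wasilkowski and Wo\'zniakowski \cite{KWW}. Upper bounds that match it up to constant oversampling follow from \cite{KPUU,NU}. Theorem~\ref{thm:design} extends this to noisy data. Like Neumayer and Ullrich \cite{NU}, we select the points by maximizing a determinant, and we analyse them by the exchange argument of optimal design \cite{Fedorov}.

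Our treatment of the bias is the standard operator argument \cite{CDV,FS}, and our lower bound uses standard testing inequalities \cite{Tsy09}. The new steps are the choice of the ridge parameter, the control of the noise in high degrees without any smoothness of $\kappa$, and a family of hard functions that works for every spectrum.

\section{Preliminaries}

\paragraph*{Notations.}
Throughout, $d\ge3$, $\sigma>0$ and $0<\delta\le1/8$. We write $\tau$ for the uniform probability measure on $\Sp$, $\|\cdot\|_\tau$ for the $L^2(\tau)$ norm and $|\cdot|$ for the Euclidean norm. The relation $a\lesssim b$ hides an absolute constant, $a\lesssim_B b$ hides a constant depending only on $B$, and $a\sim b$ means $a\lesssim b\lesssim a$.

\paragraph*{Legendre polynomials and spherical harmonics.}
The facts recalled here can be found in \cite[Chapter 2]{AH}. The spherical harmonics of degree $\ell$ form a space of dimension $N_\ell$, where $N_0=1$ and $N_\ell=\binom{\ell+d-2}{\ell}+\binom{\ell+d-3}{\ell-1}\ge2\ell+1$ for $\ell\ge1$. The reproducing kernel of this space in $L^2(\tau)$ is $N_\ell P_\ell(x^\top x')$, where $P_\ell$ is the Legendre polynomial with $P_\ell(1)=1$. Laplace's formula states that
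\begin{equation}\label{eq:laplace}
P_\ell(z)=\EE\big(z+\mathrm{i}\,\omega\sqrt{1-z^2}\big)^\ell,\qquad z\in[-1,1],
\end{equation}
where $\omega$ is the first coordinate of a uniform point of $\mathbb S^{d-2}$. We compare all dimensions with
\[
Q_\ell=\binom{\ell+d}{d}=\prod_{j=1}^{\ell}\Big(1+\frac dj\Big)=\prod_{i=1}^d\Big(1+\frac\ell i\Big).
\]

\begin{lemma}\label{lem:count}
We have $\sum_{j\le\ell}N_j\le Q_\ell\le(\ell+1)^d$ and $N_\ell\ge Q_\ell^{1/3}$. If $y\ge1$ and $\ell+1\ge(r+1)^y$, then $Q_\ell\ge Q_r^y$.
\end{lemma}
\begin{proof}
The polynomials of degree at most $\ell$ in $d$ variables form a space of dimension $Q_\ell$. This gives the first inequality, and the second follows from the last product above. Since $d-2\ge d/3$ and $1+a/3\ge(1+a)^{1/3}$ for $a\ge0$, we have $N_\ell\ge\prod_{j\le\ell}(1+(d-2)/j)\ge Q_\ell^{1/3}$. Finally, convexity gives $(1+r/i)^y\le1-1/i+(r+1)^y/i\le1+\ell/i$, and we multiply over $i\le d$.
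\end{proof}

\begin{lemma}\label{lem:env}
For $m\ge1$ let $\psi_m(z)=\EE\big(\omega^2+(1-\omega^2)z^2\big)^m$, $z\in[-1,1]$.
\begin{enumerate}
\item[(1)] $\psi_m$ is a convex combination of $1,z^2,\dots,z^{2m}$.
\item[(2)] $P_m^2\le\psi_m$, and $|P_\ell|\le\psi_m$ for all $\ell\ge2m$.
\item[(3)] $\int\psi_m(u^\top x)\,d\tau(x)\le Q_m^{-1/6}$ for $u\in\Sp$.
\item[(4)] If $\ell(1-z^2)\ge1/32$, then $|P_\ell(z)|\le1-1/130$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) is the binomial theorem. The squared modulus of the base in \eqref{eq:laplace} is
\[
z^2+(1-z^2)\omega^2=\omega^2+(1-\omega^2)z^2=1-(1-z^2)(1-\omega^2)\in[0,1],
\]
which gives (2). If $z=u^\top x$ with $x\sim\tau$, this quantity is distributed as the sum of the squares of two coordinates of $x$, that is, as $\mathrm{Beta}(1,\frac{d-2}2)$. Its $m$-th moment is $\prod_{j\le m}(1+\frac{d-2}{2j})^{-1}$. Since $\frac{d-2}2\ge\frac d6$ and $1+a/6\ge(1+a)^{1/6}$, we get (3). For (4), use convexity and $\EE\omega^2=1/(d-1)\le1/2$:
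\[
|P_\ell(z)|\le\EE e^{-(1-\omega^2)/64}\le1-(1-e^{-1/64})\,\EE(1-\omega^2)\le1-\tfrac1{130}.\qedhere
\]
\end{proof}

\paragraph*{Dot-product kernels and their RKHSs.}
A continuous positive semidefinite dot-product kernel has an expansion
\[
\kappa=\sum_{\ell\ge0}N_\ell\lambda_\ell P_\ell,\qquad \lambda_\ell\ge0,\qquad \kappa(1)=\sum_{\ell\ge0} N_\ell\lambda_\ell<\infty .
\]
We assume only that $\kappa\not\equiv0$. In particular, $\lambda_\ell$ need not be monotone. The sequence $(\mu_j)$ lists the positive $\lambda_\ell$ with multiplicity in nonincreasing order, followed by zeros if there are finitely many.

The RKHS $\cH$ has norm $\|f\|_\cH^2=\sum_\ell\|f^{(\ell)}\|_\tau^2/\lambda_\ell$, where $f^{(\ell)}$ is the component of degree $\ell$, which must vanish if $\lambda_\ell=0$. Its inner product is written $\langle\cdot,\cdot\rangle$. Put $k_x=k(x,\cdot)$, so that $f(x)=\langle f,k_x\rangle$ and $\|k_x^{(\ell)}\|_\cH^2=N_\ell\lambda_\ell$. Let $\Pi_L$ be the orthogonal projection onto degrees at most $L$. The operator $\Sigma=\int k_x\otimes k_x\,d\tau(x)$ on $\cH$ multiplies degree $\ell$ by $\lambda_\ell$. For $t>0$ define
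\[
F(t)=\sum_{\ell\ge0}N_\ell\min\{\lambda_\ell,t\},\qquad D(t)=F(t)/t .
\]
The function $F$ is continuous and nondecreasing, with limits $0$ and $\kappa(1)$ at $0$ and $\infty$. It satisfies
\begin{equation}\label{eq:Ftail}
F(t)\le mt+\Lambda(m)\qquad\text{for all integers }m\ge0 .
\end{equation}

\subsection{Kernel Ridge Regression}

We observe $y_i=f(x_i)+\xi_i$, $1\le i\le n$, where $\|f\|_\cH\le1$. The noise is called $\sigma$-subgaussian if, conditionally on the inputs, $\EE e^{a^\top\xi}\le e^{\sigma^2|a|^2/2}$ for all $a\in\RR^n$. The KRR estimator with ridge parameter $t>0$ is
\[
\hat f_t=\operatorname*{argmin}_{g\in\cH}\ \frac1n\sum_{i=1}^n(g(x_i)-y_i)^2+t\|g\|_\cH^2 ,
\]
and $\hat f_\infty=0$. This is the penalized form of KRR, whereas \cite{CLW23} uses the norm-constrained form. With $\hS=\frac1n\sum_ik_{x_i}\otimes k_{x_i}$ and $K=(k(x_i,x_j))_{i,j}$, we have $\hat f_t=f_t+\zeta$, where
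\begin{equation}\label{eq:split}
f_t=(\hS+t)^{-1}\hS f,\qquad
\zeta=\frac1n\sum_i\xi_i(\hS+t)^{-1}k_{x_i}=\sum_i\big[(K+ntI)^{-1}\xi\big]_i\,k_{x_i}.
\end{equation}

\section{Main Results}

All our bounds are expressed through
\begin{equation}\label{eq:Psi}
h_\ell=d\log(\ell+1)+\log\frac1\delta,\qquad
\Psi=\Big(\sum_{\ell\ge0}N_\ell\min\Big\{\lambda_\ell,\frac{\sigma^2h_\ell}{n}\Big\}\Big)^{1/2}.
\end{equation}
A \emph{design} is a probability law $\nu$ of $(x_1,\dots,x_n)$ that does not depend on $f$. By \emph{Gaussian noise} we mean i.i.d.\ $\mathcal N(0,\sigma^2)$ noise independent of the inputs. Under Gaussian noise, the minimax error of a design is
\[
\cR(\nu)=\inf\Big\{\varepsilon>0:\ \text{some estimator }\hat f\text{ satisfies }\sup_{\|f\|_\cH\le1}\PP\big(\|\hat f-f\|_\infty>\varepsilon\big)\le\delta\Big\}.
\]

\subsection{Upper Bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
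Let the inputs be i.i.d.\ with a law $\rho$ such that $B^{-1}\le d\rho/d\tau\le B$, and let the noise be $\sigma$-subgaussian. Put $c=1/(144B^3)$. In each of the following cases there is $t\in(0,\infty]$, depending only on $k,n,\sigma,\delta,B$, such that for every $\|f\|_\cH\le1$ the stated bound holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(1)] If $\Psi\le c\sigma$ or $\kappa(1)\le\sigma^2$, then
\[
\|\hat f_t-f\|_\infty\lesssim_B\Psi .
\]
\item[(2)] For all $n$ and $\sigma$, with $m=\lfloor cn/\log(n/\delta)\rfloor$,
\[
\|\hat f_t-f\|_\infty\lesssim_B\Psi+\sqrt{\Lambda(m)} .
\]
\end{enumerate}
\end{theorem}

In (1), unless the zero estimator already suffices, $t$ is the solution of $F(t)=2\Psi^2$.

\begin{remark}
The extension to non-uniform inputs was suggested in \cite{CLW23}. Part (2) covers noiseless data, which are $\sigma$-subgaussian for every $\sigma>0$.
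\end{remark}

\paragraph*{Examples.}
For every $m\ge1$,
\begin{equation}\label{eq:Psitail}
\Psi^2\le3\Lambda(m)+\frac{\sigma^2m}{n}\Big(d\log m+\log\frac1\delta\Big).
\end{equation}
Indeed, the degrees with $N_\ell\le2m$ have $\ell+1\le m$, so \eqref{eq:Ftail} bounds their contribution. For any other degree, at least half of the copies of $\lambda_\ell$ lie outside $\mu_1,\dots,\mu_m$, so these degrees contribute at most $2\Lambda(m)$.

Now let $\sigma=1$, $\kappa(1)\le1$, $\delta=1/8$, $\rho=\tau$ and $n\ge2$, and suppose that $\Lambda(m)\lesssim m^{-\beta}$. Taking $m=\lceil(n/(d\log n))^{1/(1+\beta)}\rceil$ in \eqref{eq:Psitail}, or using $\Psi\le1$ if $n<d\log n$, gives
\[
\|\hat f_t-f\|_\infty\lesssim\Big(\frac{d\log n}{n}\Big)^{\frac{\beta}{2\beta+2}},
\qquad\text{compared with}\qquad
\Big(\frac{d}{\sqrt n}\Big)^{\frac{\beta}{2\beta+2}}\quad\text{in \cite{CLW23}.}
\]
The case $\beta=1$ is the one used in \cite{CLW23} for smooth activation functions. There the rate $d^{1/4}n^{-1/8}$ becomes $(d\log n/n)^{1/4}$.

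\subsection{Lower Bounds}

\begin{theorem}[Lower bound]\label{thm:lower}
Let the noise be Gaussian. For every design and every estimator $\hat f$, there is $f$ with $\|f\|_\cH\le1$ such that
\[
\PP\big(\|\hat f-f\|_\infty\ge\Psi/2600\big)>\delta .
\]
\end{theorem}

With $\delta=1/8$, Markov's inequality turns this into a lower bound of order $\Psi$ on the expected error. Together with Theorem~\ref{thm:upper}, it gives our main conclusion.

\begin{corollary}\label{cor:main}
If $\Psi\le\sigma/144$ or $\kappa(1)\le\sigma^2$, then
\[
\cR(\tau^{\otimes n})\sim\inf_\nu\cR(\nu)\sim\Psi ,
\]
and KRR attains this order.
\end{corollary}

The assumption $d\ge3$ cannot be dropped. On the circle, the kernels $\cos\ell(\theta-\theta')$, $\ell\ge1$, all define the same problem after the substitution $\theta\mapsto\ell\theta$, so no factor $\log(\ell+1)$ can appear.

\paragraph*{Comparison with \cite{CLW23,CLW25}.}
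For uniform inputs, the noisy lower bounds of these papers are derived from the gap
\[
\Delta=\sup\{\|f\|_\infty:\ \|f\|_\cH\le1,\ \|f\|_\tau\le\sigma/\sqrt n\}.
\]
Any such $f$ satisfies $\sum_\ell\|f^{(\ell)}\|_\tau^2/\min\{\lambda_\ell,\sigma^2/n\}\le2$ and $\|f^{(\ell)}\|_\infty\le\sqrt{N_\ell}\|f^{(\ell)}\|_\tau$. By Cauchy--Schwarz, $\Delta^2\le2F(\sigma^2/n)$. The quantity $F(\sigma^2/n)$ is $\Psi^2$ with every $h_\ell$ replaced by $1$. Thus Theorem~\ref{thm:lower} is never weaker, up to a constant, and the next examples show that it can be stronger by an unbounded factor.

\paragraph*{Examples.}
Let $\sigma=1$ and $\delta=1/8$, and write $\cR=\cR(\tau^{\otimes n})$. For $\kappa=P_\ell$ with $\ell\ge1$, Corollary~\ref{cor:main} gives
\[
\cR^2\sim\min\{1,\ N_\ell\,d\log(\ell+1)/n\}
\]
uniformly in $\ell$, $d$ and $n$, whereas $\Delta^2\le2N_\ell/n$.

For the Gaussian kernel $\kappa(z)=e^{z-1}$, \cite[Theorem 2]{MNY} and the power series of the Bessel function give
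\[
\lambda_\ell=e^{-1}2^{d/2-1}\Gamma(d/2)I_{\ell+d/2-1}(1)=\frac{1+O(1/(\ell+d))}{e\,d(d+2)\cdots(d+2\ell-2)} .
\]
First let $d\to\infty$ with $n=\lfloor d^\gamma\rfloor$, where $p<\gamma<p+1$ for an integer $p\ge1$. Then $N_\ell\lambda_\ell\to1/(e\,\ell!)$, and both sides sum to $1$ over $\ell$. Also $N_\ell h_\ell/n$ tends to $0$ for $\ell<p$ and to $\infty$ for $\ell\ge p$. Hence $\Psi^2\to e^{-1}\sum_{\ell\ge p}1/\ell!$, and $\cR^2\sim1/p!$ for large $d$. So degree $p$ still dominates the $L^\infty$ error at a sample size where KRR has learned it in $L^2$ \cite{GMMM}.

If instead $d$ is fixed and $n\to\infty$, the minimum in \eqref{eq:Psi} switches at a degree of order $\log n/\log\log n$. Then $\cR^2$ has order $n^{-1}(\log n)^{d-1}(\log\log n)^{2-d}$, with constants depending on $d$.

\subsection{Deterministic Inputs}

When the learner places the points, no condition on the noise level is needed. Let $\cR^{\det}_n$ be the infimum of $\cR(\nu)$ over deterministic designs with $n$ points.

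\begin{theorem}[All noise levels]\label{thm:design}
For all $n$ and $\sigma$,
\[
\Psi+\sqrt{\Lambda(n)}\ \lesssim\ \cR_n^{\det}\ \lesssim\ \Psi+\sqrt{\Lambda(\lfloor n/4\rfloor)} .
\]
The upper bound holds for all $\sigma$-subgaussian noise.
\end{theorem}

Since $\Psi$ is nonincreasing in $n$, it follows that $\cR^{\det}_{4n}\lesssim\Psi+\sqrt{\Lambda(n)}\lesssim\cR^{\det}_n$.

\section{Proof Sketch}

The proofs have four components.
\begin{itemize}
\item A condition on $F(t)$ produces a degree $L$ above which the kernel has little mass, and below which a union bound is affordable.
\item Both random and optimized inputs satisfy a uniform leverage bound.
\item The leverage bound controls the bias and the noise in degrees up to $L$. Lemma~\ref{lem:env} controls the noise in all higher degrees.
\item Rotations of one zonal function form a hard family of targets.
\end{itemize}
We state these as propositions, which are proved in the appendices, and then deduce the three theorems in full.

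\paragraph*{Relating the ridge parameter to a cutoff degree.}
Call $t>0$ \emph{admissible} if $2\Psi^2\le F(t)<\kappa(1)$. For admissible $t$ we write
\[
F=F(t),\quad D=D(t),\quad s=\frac{nt}{\sigma^2},\quad r=\min\{j\ge0:D\le2Q_j\},\quad L=(r+1)^{48}-1 .
\]
Note that $F=\sigma^2sD/n$.

\begin{proposition}\label{prop:cut}
If $t$ is admissible, then $D\ge1$, $h_r\le s$ and $\log(D/\delta)\le2s$. If moreover $r\ge1$, then
\[
r+1\le D\le Q_r^2,\qquad h_L\le48s,\qquad \sum_{\ell>L}N_\ell\lambda_\ell\le F .
\]
\end{proposition}
See Appendix~\ref{app:cut} for the proof.

\paragraph*{Relating the inputs to the spectrum.}
The leverage bound that we need is
\begin{equation}\label{eq:lev}
\sup_{x\in\Sp}\big\langle k_x,(\hS+t)^{-1}k_x\big\rangle\le AD .
\end{equation}

\begin{proposition}\label{prop:lev}
Let $t$ be admissible.
\begin{enumerate}
\item[(1)] If the inputs are as in Theorem~\ref{thm:upper} and $n\ge72B^3D\log(D/\delta)$, then \eqref{eq:lev} holds with $A=2B$ with probability at least $1-\delta/4$.
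\item[(2)] If $n\ge2D$ and the inputs maximize $\det(K+ntI)$, then \eqref{eq:lev} holds with $A=2$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:lev} for the proof.

\paragraph*{Relating the $L^\infty$ error to $F$.}
The kernel has no prescribed modulus of continuity, so no net of controlled size captures the supremum of $\zeta$. We therefore split $\zeta$ at degree $L$.

\begin{proposition}\label{prop:err}
Let $t$ be admissible and let the noise be $\sigma$-subgaussian.
\begin{enumerate}
\item[(1)] Fix inputs that satisfy \eqref{eq:lev} with $A\ge1$. Then $\|f_t-f\|_\infty\le\sqrt{AF}$. With probability at least $1-\delta/4$, we have $\|\zeta\|_\infty\lesssim A\sqrt F$ if $r=0$, and $\|\Pi_L\zeta\|_\infty\lesssim A\sqrt F$ if $r\ge1$.
\item[(2)] Let the inputs be as in Theorem~\ref{thm:upper}, and suppose that $r\ge1$ and $n\ge D\log(D/\delta)$. With probability at least $1-\delta/2$, we have $\|\zeta-\Pi_L\zeta\|_\infty\lesssim_B\sqrt F$.
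\end{enumerate}
\end{proposition}
See Appendix~\ref{app:err} for the proof.

\paragraph*{Relating $\Psi$ to a family of hard functions.}
For $g:[-1,1]\to\RR$ and $u\in\Sp$, write $g_u(x)=g(u^\top x)$. The norms of $g_u$ do not depend on $u$.

\begin{proposition}\label{prop:hard}
There is a continuous $g$ with $\|g_u\|_\cH\le1$ and $g(1)\ge\Psi/2$ for which one of the following holds.
\begin{enumerate}
\item[(a)] $n\|g_u\|_\tau^2\le\sigma^2\log(1/\delta)$.
\item[(b)] There is a finite set $U\subset\Sp$ with $|U|\ge4$ such that $n\|g_u\|_\tau^2\le9\sigma^2\log|U|$, and $g(1)-g(u^\top v)\ge\Psi/260$ for distinct $u,v\in U$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:hard} for the proof.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Propositions~\ref{prop:lev}(1) and~\ref{prop:err}, if $t$ is admissible and
\begin{equation}\label{eq:enough}
n\ge72B^3D\log(D/\delta),
\end{equation}
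then $\|\hat f_t-f\|_\infty\lesssim_B\sqrt{F(t)}$ with probability at least $1-\delta$. Also, $\hat f_\infty=0$ always has error at most $\sqrt{\kappa(1)}$.

(1) Suppose that $\Psi\le c\sigma$. If $2\Psi^2\ge\kappa(1)$, take $t=\infty$. Otherwise choose $t$ with $F(t)=2\Psi^2$. This $t$ is admissible, and Proposition~\ref{prop:cut} gives
\[
D\log(D/\delta)\le2sD=4n\Psi^2/\sigma^2\le4c^2n ,
\]
which implies \eqref{eq:enough}. If instead $\Psi>c\sigma$ and $\kappa(1)\le\sigma^2$, then $\sqrt{\kappa(1)}\le\Psi/c$, and we take $t=\infty$.

(2) If $2\Psi^2+2\Lambda(m)\ge\kappa(1)$, take $t=\infty$. Otherwise choose $t$ with $F(t)=2\Psi^2+2\Lambda(m)$. This $t$ is admissible. By \eqref{eq:Ftail}, $F\le mt+F/2$, so $D\le2m\le n$. The definition of $m$ now gives \eqref{eq:enough}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\PP_f$ be the law of the data. Then $\KL(\PP_f\|\PP_0)=\frac1{2\sigma^2}\sum_i\EE f(x_i)^2$. Take $g$ from Proposition~\ref{prop:hard}. If $O$ is a Haar-distributed rotation, then $\EE_O\,g_{Ou}(x)^2=\|g_u\|_\tau^2$ for all $u$ and $x$. Hence, for every design and every $a\in\RR$,
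\begin{equation}\label{eq:KL}
\EE_O\KL(\PP_{ag_{Ou}}\|\PP_0)=\frac{a^2n}{2\sigma^2}\|g_u\|_\tau^2 .
\end{equation}

In case (a), some $u$ has $\KL(\PP_{g_u/2}\|\PP_0)\le\frac18\log(1/\delta)$. By the Bretagnolle--Huber inequality \cite[Chapter 2]{Tsy09}, the two error probabilities of any test between $0$ and $g_u/2$ sum to at least $\frac12e^{-\KL}\ge\frac12\delta^{1/8}>2\delta$. These two functions are at $L^\infty$ distance at least $\Psi/4$.

In case (b), by \eqref{eq:KL} we may rotate $U$ so that the average $\bar I$ of $\KL(\PP_{g_u/5}\|\PP_0)$ over $u\in U$ is at most $\frac9{50}\log|U|$. By Fano's inequality, any test among the functions $g_u/5$ has average error probability at least $1-(\bar I+\log2)/\log|U|>1/4>\delta$. Evaluating at the points of $U$ shows that these functions are at mutual $L^\infty$ distance at least $\Psi/1300$.

In both cases, apply this to the test that selects the hypothesis nearest to $\hat f$ in $L^\infty$. That test is correct whenever $\|\hat f-f\|_\infty<\Psi/2600$.
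\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Theorem~\ref{thm:lower} gives $\cR_n^{\det}\gtrsim\Psi$. The bound by $\sqrt{\Lambda(n)}$ is that of \cite{KWW}, and we recall the argument. Let $\Pi$ project onto the span of $k_{x_1},\dots,k_{x_n}$. Since $\Pi$ has rank at most $n$,
\[
\int\|k_x-\Pi k_x\|_\cH^2\,d\tau(x)=\tr\big((I-\Pi)\Sigma\big)\ge\Lambda(n).
\]
If $\Lambda(n)>0$, normalizing a suitable $k_x-\Pi k_x$ gives $f$ with $\|f\|_\cH=1$ and $\|f\|_\infty\ge\sqrt{\Lambda(n)}$ that vanishes at all inputs. The data cannot distinguish $f$ from $-f$, so $\cR_n^{\det}\ge\sqrt{\Lambda(n)}$.

For the upper bound put $m=\lfloor n/4\rfloor$. If $2\Psi^2+2\Lambda(m)\ge\kappa(1)$, use the zero estimator. Otherwise choose $t$ with $F(t)=2\Psi^2+2\Lambda(m)$. As before, $t$ is admissible and $D\le2m\le n/2$. Take the inputs of Proposition~\ref{prop:lev}(2), which exist by compactness. If $r=0$, Proposition~\ref{prop:err}(1) shows that $\hat f_t$ has error $\lesssim\sqrt F$. If $r\ge1$, use the estimator $\Pi_L\hat f_t$ and write
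\[
\Pi_L\hat f_t-f=(f_t-f)-(f_t-\Pi_Lf_t)+\Pi_L\zeta .
\]
Proposition~\ref{prop:err}(1) bounds the first and third terms. Since $\|f_t\|_\cH\le1$, the second is at most $\sup_x\|k_x-\Pi_Lk_x\|_\cH\le\sqrt F$ in $L^\infty$, by Proposition~\ref{prop:cut}.
\end{proof}

\section{Conclusion}

In the range of Corollary~\ref{cor:main}, each degree $\ell$ contributes to the squared minimax $L^\infty$ error the smaller of two costs. One is $N_\ell\lambda_\ell$, for ignoring that degree. The other is $\sigma^2N_\ell h_\ell/n$, for estimating it. KRR with a single ridge parameter achieves the sum of these minima up to an absolute constant. For deterministic inputs, adding the noiseless term $\Lambda(n)$ gives the answer at every noise level.

Two cases remain open. For random inputs with $\Psi>c\sigma$ and $\kappa(1)>\sigma^2$, the bounds of Theorems~\ref{thm:upper}(2) and~\ref{thm:lower} need not match. Also, our lower bound does not cover inputs that are chosen adaptively from earlier labels.

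\appendix

\section{Proof of Proposition~\ref{prop:cut}}\label{app:cut}

Any degree with $\lambda_\ell\ge t$ satisfies $N_\ell\le D$. Since $F<\kappa(1)$, such a degree exists, and so $D\ge1$.

If $h_\ell\ge s$, then $t\le\sigma^2h_\ell/n$. These degrees therefore contribute at most $\Psi^2\le F/2$ to $F$. It follows that
\[
D\le2\sum_{\ell:\,h_\ell<s}N_\ell .
\]
The sum is nonempty and finite. If $r'$ is its largest index, then $D\le2Q_{r'}$ by Lemma~\ref{lem:count}. Hence $r\le r'$ and $h_r\le s$. Since $D\le2(r+1)^d$ and $s\ge h_0\ge\log8$, we also get $\log(D/\delta)\le\log2+h_r\le2s$.

Let $r\ge1$. Minimality of $r$ gives $D>2Q_{r-1}\ge2r\ge r+1$. As $Q_r\ge4$, we have $D\le2Q_r\le Q_r^2$. The definition of $L$ gives $h_L\le48h_r\le48s$. For $\ell>L$, Lemma~\ref{lem:count} gives $N_\ell\ge Q_\ell^{1/3}\ge Q_r^{16}>D$, so $\lambda_\ell<t$. Thus every term $N_\ell\lambda_\ell$ with $\ell>L$ is a term of $F$. \qed

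\section{Proof of Proposition~\ref{prop:lev}}\label{app:lev}

\paragraph*{Part I: Random inputs.}
We use the following form of the matrix Bernstein inequality \cite[Theorem 7.7.1]{Tropp}. Let $X_i$ be independent centred symmetric matrices with $X_i\preceq bI$ and $\sum_i\EE X_i^2\preceq V$, and let $v=\|V\|>0$. Then, for $u\ge\sqrt v+b/3$,
\[
\PP\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge u\Big)\le\frac{4\tr V}{v}\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).
\]

Put $\phi_x=(\Sigma+t)^{-1/2}k_x$ and $C=\int\phi_x\otimes\phi_x\,d\rho(x)$. Then
\[
\|\phi_x\|_\cH^2=\sum_\ell\frac{N_\ell\lambda_\ell}{\lambda_\ell+t}\le D,\qquad \tr C\le D,\qquad B^{-1}\Sigma(\Sigma+t)^{-1}\preceq C\preceq BI .
\]
The operators $X_i=C-\phi_{x_i}\otimes\phi_{x_i}$ satisfy $X_i\preceq BI$ and $\EE X_i^2\preceq DC$.

Suppose first that $\cH$ has finite dimension. Take $V=nD(C+E)$, where $E$ is a projection of rank one. Then $nD\le v\le2BnD$ and $\tr V/v\le2D$. Since $n\ge144B^3D$, the value $u=n/(2B)$ is allowed, and
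\[
\PP\Big(\lambda_{\max}\Big(\frac1n\sum_iX_i\Big)>\frac1{2B}\Big)\le8D\exp\Big(-\frac{n}{24B^3D}\Big)\le8D\Big(\frac\delta D\Big)^3\le\frac\delta4 .
\]
In general, apply the same argument to the vectors $\Pi_J\phi_x$ and let $J\to\infty$. The events increase to the one displayed, so the bound persists.

Outside this event,
\[
(\Sigma+t)^{-1/2}(\hS+t)(\Sigma+t)^{-1/2}\succeq C+t(\Sigma+t)^{-1}-\frac1{2B}I\succeq\frac1{2B}I .
\]
Therefore $\langle k_x,(\hS+t)^{-1}k_x\rangle\le2B\|\phi_x\|_\cH^2\le2BD$ for all $x$. \qed

\paragraph*{Part II: Optimized inputs.}
Put $T=n(\hS+t)$ and $T_i=T-k_{x_i}\otimes k_{x_i}$. Suppose that we replace $x_i$ by $x$. By the Schur complement formula, $\det(K+ntI)$ becomes $1+\langle k_x,T_i^{-1}k_x\rangle$ times a positive number that does not depend on $x$. Hence $x_i$ maximizes $\langle k_x,T_i^{-1}k_x\rangle$. Call the maximum $\beta_i$. The Sherman--Morrison formula gives
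\[
\sum_i\frac{\beta_i}{1+\beta_i}=\sum_i\langle k_{x_i},T^{-1}k_{x_i}\rangle=\tr\big(\hS(\hS+t)^{-1}\big).
\]
The operator $\hS(\hS+t)^{-1}$ is bounded above by both $I$ and $\hS/t$. The trace of $\hS$ on degree $\ell$ is $N_\ell\lambda_\ell$, whatever the inputs. Summing over degrees shows that the right-hand side is at most $D$.

So some $i$ has $\beta_i/(1+\beta_i)\le D/n\le1/2$, and then $\beta_i\le2D/n$. Since $(\hS+t)^{-1}=nT^{-1}\preceq nT_i^{-1}$, the claim follows. \qed

\section{Proof of Proposition~\ref{prop:err}}\label{app:err}

Both parts use the following standard net argument.

\begin{lemma}\label{lem:net}
Let $G$ be a random polynomial of degree at most $\ell$, where $\ell\ge1$. Suppose that $\PP(|G(x)|>a+\sqrt{2vu})\le2e^{-u}$ for all $x\in\Sp$ and $u>0$. Then $\|G\|_\infty\le2a+6\sqrt{vh_\ell}$ with probability at least $1-\delta/(16\ell^2)$.
\end{lemma}
\begin{proof}
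On a great circle, $G$ is a trigonometric polynomial of degree at most $\ell$. Bernstein's inequality for the derivative gives $|G(x)-G(x')|\le\frac\pi2\ell|x-x'|\,\|G\|_\infty$. Hence $\|G\|_\infty$ is at most twice the maximum of $|G|$ on a $1/(\pi\ell)$-net. There is such a net with at most $(1+2\pi\ell)^d\le(\ell+1)^{3d}$ points. Take a union bound with $u=\log(32\ell^2(\ell+1)^{3d}/\delta)\le4h_\ell$.
\end{proof}

\subsection{The Bias and the Low Degrees}

By \eqref{eq:split} and \eqref{eq:lev},
\[
|f(x)-f_t(x)|=t\big|\langle k_x,(\hS+t)^{-1}f\rangle\big|\le\sqrt t\,\|(\hS+t)^{-1/2}k_x\|_\cH\le\sqrt{AF}.
\]

Suppose that $r=0$, so that $D\le2$. Let $S=K(K+ntI)^{-1}$. Then $0\preceq S\preceq I$, and
\[
\tr S=\frac1n\sum_i\langle k_{x_i},(\hS+t)^{-1}k_{x_i}\rangle\le2A,\qquad
\|(\hS+t)^{1/2}\zeta\|_\cH^2=\frac1n\xi^\top S\xi .
\]
Let $\gamma$ be an independent standard Gaussian vector in $\RR^n$. Then
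\[
\EE e^{\xi^\top S\xi/(4\sigma^2)}=\EE e^{\gamma^\top S^{1/2}\xi/(\sqrt2\sigma)}\le\EE e^{\gamma^\top S\gamma/4}=\det(I-S/2)^{-1/2}\le e^{\tr S/2}\le e^A .
\]
So with probability at least $1-\delta/4$, we have $\xi^\top S\xi\le4\sigma^2(A+\log(4/\delta))\lesssim A\sigma^2s$, where we used $h_0\le s$. Cauchy--Schwarz and \eqref{eq:lev} give $\|\zeta\|_\infty^2\lesssim AD\cdot A\sigma^2s/n=A^2F$.

Suppose that $r\ge1$. By Proposition~\ref{prop:cut}, $\|k_x-\Pi_Lk_x\|_\cH^2\le F=tD$. Hence
\[
\|(\hS+t)^{-1/2}\Pi_Lk_x\|_\cH\le\sqrt{AD}+\sqrt D\le2\sqrt{AD}.
\]
With $w=(\hS+t)^{-1}\Pi_Lk_x$, we have $(\Pi_L\zeta)(x)=\frac1n\sum_i\xi_iw(x_i)$. This variable is subgaussian with variance proxy
\[
\frac{\sigma^2}n\langle w,\hS w\rangle\le\frac{4A\sigma^2D}{n}=\frac{4AF}{s}.
\]
Lemma~\ref{lem:net} and $h_L\le48s$ give $\|\Pi_L\zeta\|_\infty\lesssim\sqrt{AF}$ with probability at least $1-\delta/4$. This proves (1). \qed

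\subsection{The High Degrees}

We need two lemmas. The first limits how strongly the inputs can cluster around any point of the sphere.

\begin{lemma}\label{lem:V}
Let $V_\ell=\sup_{x\in\Sp}\sum_i\psi_\ell(x_i^\top x)$. With probability at least $1-\delta/4$,
\[
V_\ell\le2BnQ_\ell^{-1/12}+\log(8en\ell^2/\delta)\qquad\text{for all }\ell\ge1 .
\]
\end{lemma}
\begin{proof}
Write $\psi_\ell(z)=\sum_{j=0}^\ell c_jz^{2j}$ as in Lemma~\ref{lem:env}(1). The sum $\sum_i(x_i^\top x)^{2j}=\sum_i\langle x_i^{\otimes j},x^{\otimes j}\rangle^2$ is at most the operator norm of the Gram matrix of the tensors $x_i^{\otimes j}$. That norm is at most the largest absolute row sum,
\[
\Gamma_j=\max_i\sum_{i'=1}^n|x_i^\top x_{i'}|^j .
\]
(This step is Bombieri's form of Bessel's inequality.) Therefore $V_\ell\le\sum_jc_j\Gamma_j$.

Let $a_j=\int|u^\top x|^j\,d\tau(x)$ for $u\in\Sp$. Given $x_i$, the terms of the $i$-th row with $i'\ne i$ are independent, lie in $[0,1]$, and have mean at most $Ba_j$. Using $e^z\le1+2z$ on $[0,1]$ and summing over $i$, we get $\EE\exp(\Gamma_j-2Bna_j)\le en$. By convexity,
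\[
\EE\exp\Big(\sum_jc_j(\Gamma_j-2Bna_j)\Big)\le en .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:env}(3), $\sum_jc_ja_j\le(\sum_jc_ja_{2j})^{1/2}\le Q_\ell^{-1/12}$. Markov's inequality now shows that the claimed bound fails for a given $\ell$ with probability at most $\delta/(8\ell^2)$. Sum over $\ell$.
\end{proof}

The second lemma does not require independent coordinates.

\begin{lemma}\label{lem:abs}
Suppose that $\EE e^{v^\top\eta}\le e^{|v|^2/2}$ for all $v\in\RR^n$. Then, for $a_1,\dots,a_n\ge0$,
\[
\EE\exp\Big(\sum_ia_i|\eta_i|\Big)\le\exp\Big(4\sum_ia_i+\frac12\sum_ia_i^2\Big).
\]
\end{lemma}
\begin{proof}
If $a_i\le1$, convexity gives $e^{a_i|\eta_i|}\le1+a_ie^{\eta_i}+a_ie^{-\eta_i}$. If $a_i>1$, use $e^{a_i|\eta_i|}\le e^{a_i\eta_i}+e^{-a_i\eta_i}$. The product of these bounds expands into a nonnegative combination of terms $e^{v^\top\eta}$. Bound the expectation of each term by $\prod_ie^{v_i^2/2}$ and factor the sum again. The result is
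\[
\prod_{a_i\le1}(1+2\sqrt e\,a_i)\prod_{a_i>1}2e^{a_i^2/2},
\]
which is at most the claimed bound.
\end{proof}

\paragraph*{Proof of the second part of Proposition~\ref{prop:err}.}
Put $\eta=\sigma^{-1}nt(K+ntI)^{-1}\xi$. The matrix $nt(K+ntI)^{-1}$ is a symmetric contraction, so $\eta$ satisfies the hypothesis of Lemma~\ref{lem:abs} conditionally on the inputs. Let
\[
M_\ell=\sup_{x\in\Sp}\Big|\sum_i\eta_iP_\ell(x_i^\top x)\Big| .
\]
By \eqref{eq:split} and Proposition~\ref{prop:cut},
\[
\|\zeta-\Pi_L\zeta\|_\infty\le\frac\sigma{nt}\sum_{\ell>L}N_\ell\lambda_\ell M_\ell\le\frac{\sigma D}{n}\sup_{\ell>L}M_\ell .
\]
Put $b=\log(D/\delta)$ and $q=n/(Db)$, so that $2\le b\le2s$ and $q\ge1$. Since $F=\sigma^2sD/n$, it suffices to prove that
\begin{equation}\label{eq:goal}
\sup_{\ell>L}M_\ell^2\lesssim_B\frac{sn}{D}=sbq .
\end{equation}

\medskip\noindent{\bf Step I: the inputs.}
For $\ell\ge L$ put $\theta_\ell=\log(\ell+1)/\log(r+1)\ge48$. Then $h_\ell\le\theta_\ell h_r\le\theta_\ell s$. By Lemma~\ref{lem:count} and the bounds $Q_r^2\ge D$ and $Q_r\ge4$,
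\[
Q_\ell^{-1/12}\le Q_r^{-\theta_\ell/24}\,Q_r^{-\theta_\ell/24}\le D^{-1}e^{-\theta_\ell/24}.
\]
Moreover, $\log(n/\delta)=b+\log(qb)\le2b+\log q$, and $\log\ell\le\theta_\ell b$ because $r+1\le D$. So on the event of Lemma~\ref{lem:V},
\begin{equation}\label{eq:V}
V_\ell\lesssim_B b\big(qe^{-\theta_\ell/24}+\theta_\ell+\log q\big)\qquad\text{for all }\ell\ge L .
\end{equation}
We now condition on inputs in this event. Put
\[
\theta_*=48+\lceil24\log q\rceil,\qquad m=(r+1)^{\theta_*}-1\ge L .
\]
Then $\theta_*^2\lesssim q$ and $\theta_{2m}\le\theta_*+1$. By \eqref{eq:V}, $V_m\lesssim_Bb\theta_*$.

\medskip\noindent{\bf Step II: the degrees $L<\ell\le2m$.}
For fixed $x$, the sum $\sum_i\eta_iP_\ell(x_i^\top x)$ is subgaussian with variance proxy $\sum_iP_\ell(x_i^\top x)^2\le V_\ell$, by Lemma~\ref{lem:env}(2). Apply Lemma~\ref{lem:net} to each $\ell$ in this range. With probability at least $1-\delta/8$, all of them satisfy
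\[
M_\ell^2\lesssim h_\ell V_\ell\lesssim_B sb\big(q\,\theta_\ell e^{-\theta_\ell/24}+\theta_*^2\big)\lesssim sbq .
\]

\medskip\noindent{\bf Step III: the degrees $\ell>2m$.}
By Lemma~\ref{lem:env}(2), all these $M_\ell$ are bounded by the supremum of the single polynomial
\[
G(x)=\sum_i|\eta_i|\,\psi_m(x_i^\top x),
\]
whose degree is at most $2m$. Since $0\le\psi_m\le1$, Lemma~\ref{lem:abs} gives $\EE e^{aG(x)}\le\exp(4aV_m+a^2V_m/2)$ for $a\ge0$. Hence $\PP(G(x)>4V_m+\sqrt{2V_mu})\le e^{-u}$. By Lemma~\ref{lem:net}, with probability at least $1-\delta/16$,
\[
\sup_{\ell>2m}M_\ell^2\lesssim V_m^2+h_{2m}V_m\lesssim_B(b^2+sb)\theta_*^2\lesssim sbq .
\]

The failure probabilities of the three steps sum to less than $\delta/2$. This proves \eqref{eq:goal}. \qed

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

Given weights $0\le w_\ell\le\lambda_\ell$ with $W^2=\sum_\ell N_\ell w_\ell>0$, let $g=W^{-1}\sum_\ell N_\ell w_\ell P_\ell$. The series converges uniformly, and
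\begin{equation}\label{eq:g}
g(1)=W,\qquad
\|g_u\|_\cH^2=\frac1{W^2}\sum_{\ell:\,\lambda_\ell>0}\frac{N_\ell w_\ell^2}{\lambda_\ell}\le1,\qquad
\|g_u\|_\tau^2=\frac1{W^2}\sum_\ell N_\ell w_\ell^2\le\sup_\ell w_\ell .
\end{equation}
Put
\[
w'_\ell=\min\Big\{\lambda_\ell,\frac{\sigma^2}n\log\frac1\delta\Big\},\qquad
w''_\ell=\min\Big\{\lambda_\ell,\frac{\sigma^2}n\,d\log(\ell+1)\Big\},
\]
so that $\Psi^2\le\sum_\ell N_\ell w'_\ell+\sum_\ell N_\ell w''_\ell$. If the first sum is at least $\Psi^2/2$, take $w=w'$. Then \eqref{eq:g} gives case (a). From now on we may assume that the second sum is at least $\Psi^2/2$.

\medskip\noindent{\bf Step I: removing the low degrees.}
Since $w''_0=0$ and $w''_\ell\to0$, the sequence $w''$ attains its maximum at some $J\ge1$. Let $j=\lfloor(J+1)^{1/3}\rfloor$, so that $1\le j\le J$. By Lemma~\ref{lem:count},
\[
\sum_{\ell<j}N_\ell w''_\ell\le Q_{j-1}w''_J\le Q_J^{1/3}w''_J\le N_Jw''_J\le\sum_{\ell\ge j}N_\ell w''_\ell .
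\]
Take $w_\ell=w''_\ell$ for $\ell\ge j$ and $w_\ell=0$ for $\ell<j$. Then $W\ge\Psi/2$. By \eqref{eq:g} and $J+1\le(j+1)^3$,
\begin{equation}\label{eq:gl2}
n\|g_u\|_\tau^2\le\sigma^2d\log(J+1)\le3\sigma^2d\log(j+1).
\end{equation}

\medskip\noindent{\bf Step II: packing the centres.}
Let $\varepsilon=1/(4\sqrt j)$, and take a maximal $\varepsilon$-separated subset of the ball of radius $1/2$ in $\RR^{d-1}$. The balls of radius $\varepsilon$ around its points cover that ball, so it has at least $(2\varepsilon)^{-(d-1)}=(4j)^{(d-1)/2}$ points. Let $U$ be its image under $p\mapsto(p,\sqrt{1-|p|^2})$. Then $|U|\ge4$ and $\log|U|\ge\frac d3\log(j+1)$. With \eqref{eq:gl2}, this gives $n\|g_u\|_\tau^2\le9\sigma^2\log|U|$.

Distinct $u,v\in U$ satisfy $u^\top v\ge\frac34-\frac14>0$. Therefore
\[
1-(u^\top v)^2\ge1-u^\top v=\tfrac12|u-v|^2\ge\frac1{32j}.
\]
Lemma~\ref{lem:env}(4) thus applies to every $\ell\ge j$, and
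\[
g(1)-g(u^\top v)=\frac1W\sum_{\ell\ge j}N_\ell w_\ell\big(1-P_\ell(u^\top v)\big)\ge\frac W{130}\ge\frac\Psi{260}.
\]
This is case (b). \qed

\end{document}
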